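# On the Near-Optimality of Junction Tree Communication in Many-Valued, Bounded-Degree Multiagent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that the factors of a connected graphical model are divided among agents, so that each agent holds a subnet. Can any method of inference communicate much less than a junction tree? Let every variable have $d$ states and occur in at most $\Delta$ factors. Let $J$ be the least number of table entries sent between agents in one pass over a junction tree. For every such structure and every division, we prove that estimating one marginal to within $1/4$ takes $J^{1-\varepsilon}$ bits on worst-case tables, where $\varepsilon=O(\sqrt{\log\Delta/\log d})$. The bound allows randomization, interaction and broadcast. Junction tree propagation uses $O(J\log N)$ bits when the tables have $N$ entries with polynomially bounded logarithms. The exponent does not depend on the size of the network, but it is informative only when $d$ exceeds a large fixed power of $\Delta$. Under the same conditions, the proof determines the dimension of a hidden-variable model up to the same exponent. (Keywords: multiagent system, junction tree, multiply sectioned Bayesian network, communication complexity, distributed constraint optimization)

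## I. INTRODUCTION

Agents that monitor a large system often hold different pieces of one probabilistic model. Each knows some of its tables and makes its own observations. Since a local belief may depend on all of these, the agents must communicate.

Multiply sectioned Bayesian networks (MSBNs) [23] organize this communication along a tree. Xiang and Lesser [24] asked whether a less constrained framework could perform as well, and derived the MSBN from five basic commitments. Two of the commitments, however, restrict the method. Messages must be beliefs over shared variables, and a simpler organization is preferred.

What happens when neither is assumed? Could agents save substantially by sampling, by exchanging messages around loops, or by coding their tables? Would it help to accept a rough answer? Can a sparse subnet be summarized in a way that no junction tree captures?

We show that for many-valued variables of bounded degree, the possible worst-case saving is small. Let each variable have $d$ states and occur in at most $\Delta$ factors. Allow an agent to host several clusters of a junction tree, and charge only for separators between different agents. Let $J$ be the least total size of these separator tables. For every connected structure and every assignment of factors to agents, the number $R$ of bits needed to estimate one marginal satisfies

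$$J^{\,1-O(\sqrt{\log\Delta/\log d})}\;\le\; R\;\le\; O(J\log N).$$

Here the tables have $N$ entries in all, and their logarithms are arbitrary integers of magnitude at most a fixed power of $N$.

The difficulty lies in the sparsity of the subnets. Disjoint paths between two factors give a lower bound by a familiar argument (compare [8]), but that bound cannot exceed the size of one table. The cost $J$ can be as large as all the tables together. Many small factors, far from the interface, must therefore be made relevant within a single model. A variable has too few states to name those factors, or even to name the paths that lead from them.

The work makes three contributions. First, it shows that junction tree cost is approximately dual to a packing of demands in which a cut of $k$ variables has capacity exponential in $k$. Second, it turns such a packing into a hard inference problem, with an overhead in states that is independent of the network size. Third, it applies the construction to most probable configurations and to the dimension of hidden-variable models.

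Section II defines the model. Sections III and IV establish the duality. Sections V and VI construct the hard tables and prove the main result, Theorem 18. Section VII discusses related work and limitations.

## II. OVERVIEW OF THE MODEL

Logarithms are to base 2. Constants hidden by $O$ and $\Omega$ are absolute.

**Definition 1:** A *system* has a set $V$ of variables with states $0,\dots,d-1$, where $d\ge2$, and a set $F$ of factors. Each factor $f$ has a nonempty scope $V_f\subseteq V$ and an agent as its *owner*. Each variable lies in at most $\Delta$ scopes, where $\Delta\ge2$. The bipartite incidence graph of factors and variables is connected, and there are at least two owners. Put $N=\sum_f d^{|V_f|}$.

The system is public. The owner of $f$ privately holds an integer table $\theta_f$ over $V_f$ with $|\theta_f|\le N^c$, where $c$ is a sufficiently large absolute constant. The joint belief is

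$$P(x)\;\propto\;\prod_{f\in F}2^{\theta_f(x_{V_f})}.$$

Each factor is proportional to the likelihood of an observed child of $V_f$. Thus $P$ is also the posterior of a Bayesian network whose roots are the variables of $V$.

**Definition 2:** Fix a variable $v_0$ and a reporting agent. The *marginal task* is to report $P(x_{v_0}=0)$ to within $1/4$. The *optimization task* is to report the state of $v_0$ in some most probable configuration. A *protocol* lets the agents broadcast bits and use public randomness. It must succeed with probability at least $2/3$ on every input. Its *cost* is the worst-case number of bits broadcast. Local computation is free.

For $S\subseteq F$, let $\partial S$ be the set of variables that occur both in a factor of $S$ and in a factor outside $S$. The *order* of $S$ is $\lambda(S)=|\partial S|$. This function is symmetric under complementation and submodular:

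$$\lambda(S\cap T)+\lambda(S\cup T)\le\lambda(S)+\lambda(T).$$

A *cut* is a nonempty proper subset of $F$. By connectedness, every cut has positive order.

**Definition 3:** A *hosted junction tree* is a tree in which each node is hosted by an agent and each factor is placed at a node hosted by its owner. Deleting a link $e$ divides the factors into $S_e$ and its complement. The separator of $e$ is $\partial S_e$. For $z\ge1$, let

$$J(z)=\min\sum_{e}z^{\lambda(S_e)},$$

where the minimum is over hosted junction trees and the sum is over links whose ends have different hosts. Write $J=J(d)$ and $\ell=\log J$.

The cluster at a node is the union of the scopes placed there and the incident separators. These clusters have the running intersection property. A hypertree of agents is the special case with one node per agent.

For instance, let two agents own the left and right halves of a $k\times k$ grid with pairwise factors. A single link costs about $d^k$, whereas a star with one factor at each leaf costs $O(k^2d^2)$. If the grid has $k$ rows and far more than $d^k$ columns, the single link is the cheaper of the two. An irregular network may need both devices at many scales.

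The star shows that $J\le N$, and connectedness gives $J\ge d$. Since $\sum a_i^\gamma\ge(\sum a_i)^\gamma$ for $0\le\gamma\le1$,

$$J(z)\ge J^{\log z/\log d}\qquad(1\le z\le d).\tag{1}$$

**Proposition 4:** Both tasks have deterministic protocols of cost $O(J\log N)$.

*Proof:* Run two-pass sum-product propagation on an optimal tree. The logarithms of message entries have magnitude $N^{O(1)}$. On links between different hosts, round them to within $N^{-3}$, using $O(\log N)$ bits each. Errors in logarithms add under multiplication and do not grow under summation. At most $J\le N$ rounded messages contribute to any unnormalized belief, so its logarithm has error at most $N^{-2}$. This suffices for the marginal task. For optimization, send the integer max-sum messages exactly. ∎

Besides linear programming duality and the max-flow min-cut theorem, we use the following published results.

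1. *Cut trees* [11], [10]. For a symmetric submodular function on a finite set, there is a tree on that set in which the bipartition at each link has minimum value among those separating the ends of the link.
2. *Set cover* [7]. A weighted set cover problem with $k$ elements has a solution of cost at most $1+\ln k$ times its fractional optimum.
3. *Isolation* [17]. Give $k$ elements independent uniform prices in $\{1,\dots,K\}$. Any fixed nonempty family of subsets has a unique cheapest member with probability at least $1-k/K$.
4. *Scaling* [21]. A positive square matrix becomes doubly stochastic after its rows and columns are multiplied by suitable positive numbers.
5. *Disjointness* [13]. Two parties holding subsets of a $k$-element set must exchange $\Omega(k)$ bits for one of them to decide, with error at most $1/3$, whether the subsets meet. Public randomness is allowed.

## III. ON TREE ORGANIZATION

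The cuts of a junction tree do not cross. We first show that arbitrary families of cuts have little advantage. Throughout this section and the next, $2\Delta\le z\le d$.

A set of factors is *connected* if it is connected through shared variables. A *tour* of such a set is a sequence of its factors, called *stops*, that visits all of them. Each step passes through a variable common to the two stops. A *stretch* is a run of consecutive stops.

**Lemma 5:** Every connected set has a tour that passes through each variable at most $\Delta$ times. This tour crosses any cut $S$ at most $\Delta\lambda(S)$ times.

*Proof:* Walk around a spanning tree of the incidence graph of the set, starting at a factor. Each variable is visited as often as its degree in the tree. A step that crosses $S$ passes through $\partial S$. ∎

All tours below are of this kind. The *cells* of a family of cuts are the maximal sets of factors that no cut in the family splits.

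**Lemma 6:** For any cuts $S_1,\dots,S_r$, there is a tree whose nodes are their cells and whose links satisfy

$$\sum_e z^{\lambda(S_e)}\le 2\Delta\sum_i\lambda(S_i)\,z^{\lambda(S_i)}.$$

*Proof:* Restrict $\lambda$ to unions of cells, and take a cut tree on the cells. Fix $k\ge1$. Call two cells equivalent if no union of cells of order less than $k$ separates them. A link of order at least $k$ joins equivalent cells. Hence there are at most $\sum_C(|C|-1)$ such links, where $C$ ranges over the equivalence classes.

We claim that a union of cells $T$ splits at most $2^{\lambda(T)-k}$ classes. Use induction on $\lambda(T)$. Splitting any class requires $\lambda(T)\ge k$, so we may assume that $T$ splits two classes. Some union of cells $X$ of order less than $k$ separates these two, and $X$ splits no class. The set $T\cup X$ splits the one outside $X$, so $\lambda(T\cup X)\ge k$. Submodularity gives $\lambda(T\cap X)\le\lambda(T)-1$. Using the complement of $X$ gives $\lambda(T\setminus X)\le\lambda(T)-1$. Every class split by $T$ is split by $T\cap X$ or by $T\setminus X$, which proves the claim.

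The cells of a class $C$ are distinguished by the cuts $S_i$ that split $C$. Along a tour of $F$, membership in $S_i$ changes at most $\Delta\lambda(S_i)$ times. Therefore

$$|C|-1\le\Delta\sum_{i:\ S_i\text{ splits }C}\lambda(S_i).$$

The number of links of order at least $k$ is thus at most

$$\Delta\sum_{i:\ \lambda(S_i)\ge k}\lambda(S_i)\,2^{\lambda(S_i)-k}.$$

Multiply by $z^k$ and sum over $k$. Since $z\ge4$, we have $\sum_{k=1}^{b}z^k2^{b-k}\le2z^b$, and the lemma follows. ∎

## IV. ON DEMANDS FOR COMMUNICATION

### A. Demands between two teams

**Definition 7:** A *demand* assigns nonnegative weights to pairs of factors. It is *feasible* if, for every cut $S$, the pairs separated by $S$ have total weight at most $z^{\lambda(S)}$.

**Lemma 8:** The agents can be divided into two teams so that some feasible demand, supported on pairs with one factor from each team, has total weight $Y$ satisfying

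$$2\le Y\le J\qquad\text{and}\qquad Y=\Omega\!\left(\frac{J(z)}{\Delta\ell^2}\right).$$

*Proof:* Let $Y^*$ be the maximum weight of a feasible demand on pairs with different owners. One pair can carry weight $z$, and every such pair is separated by a charged link of an optimal tree. Hence $z\le Y^*\le J(z)\le J$.

By duality, there are cut weights $y_S\ge0$ with $\sum_Sy_Sz^{\lambda(S)}=Y^*$ such that each pair with different owners is separated by weight at least 1. Give each step of a tour of $F$ a length equal to the weight of the cuts it crosses. The total length is at most $\Delta Y^*$. Divide the stops greedily into at most $1+4\Delta Y^*$ stretches, each of length at most $1/4$.

Each stretch has a single owner. For two stretches with different owners, the cuts that separate them and split neither have weight at least $1/2$. So $2y$ fractionally covers these pairs of stretches. Rounding the cover gives cuts $S_i$ with $\sum_i z^{\lambda(S_i)}=O(\ell Y^*)$ that separate all pairs of factors with different owners. Each of these cuts has order $O(\ell)$.

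Every cell now has a single owner, so Lemma 6 yields a hosted junction tree. It follows that $J(z)=O(\Delta\ell^2Y^*)$. Finally, a uniformly random division into teams retains half of the optimal demand in expectation. ∎

### B. Blocks

Fix these teams. We next concentrate the demand in well-connected pieces, following the idea of well-linked decomposition [6]. Our capacities are not additive, so the pieces need a separate argument to make them connected and disjoint. Put $p=4z$.

**Definition 9:** A *block* of size $w\ge1$ consists of a connected set $H\subseteq F$, called its *region*, a tour of $H$, and two lists $A,B$ of $w$ *items* each. Items of $A$ are located at factors of the first team in $H$, and items of $B$ at factors of the second team in $H$. Several items may share a factor. Each list follows the order in which the tour first visits the factors.

A set $S\subseteq F$ is *light* for the block if it holds at most $p^{\lambda(S)}$ of the $2w$ items. We require that, for every $S\subseteq F$, either $S$ or its complement be light.

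**Proposition 10:** There are blocks with pairwise disjoint regions, each of size at most $J$, whose sizes sum to $\Omega\big(J(z)/(\Delta^2\ell^5)\big)$.

*Proof:* Take the demand of Lemma 8. Let $\operatorname{vol}(f)$ be the weight of the pairs containing $f$, and extend $\operatorname{vol}$ additively. Set $\varphi=1/(40\Delta\log^2(2Y))$.

[Splitting] Begin with the single part $F$. While some part $X$ and cut $S$ satisfy

$$z^{\lambda(S)}<\varphi\min\{\operatorname{vol}(X\cap S),\operatorname{vol}(X\setminus S)\},\tag{2}$$

split $X$ by $S$ and record $S$. Charge $\varphi\operatorname{vol}(f)$ to each factor in the new part of smaller volume. Whenever a factor is charged, the volume of its part at least halves and stays above 1. The recorded cuts therefore satisfy

$$\sum z^{\lambda(S)}\le2\varphi Y\log(2Y),$$

and each has order at most $\log(2Y)$.

Lemma 6 gives a tree on their cells with $\sum_ez^{\lambda(S_e)}\le Y/10$. Each cell lies within a final part, so (2) fails whenever $X$ is a cell. Discard the demand between different cells. By feasibility, its weight is at most $Y/10$.

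[Connected regions] Root the tree. At each internal node, designate a child with the most descendants as heavy [22]. For a node $v$, let $R_v$ be the union of the cells in its subtree, excluding the subtree of its heavy child. At most two links bound $R_v$.

Suppose that $R_v$ is disconnected, and let $b$ be the largest order of these links. The components of $R_v$ have disjoint nonempty boundaries within $\partial R_v$, so their orders sum to at most $2b$. Omit a component of maximum order. Each remaining component $H$ has $1\le\lambda(H)\le b$, and hence $z^{\lambda(H)}\le(\lambda(H)/b)z^b$. The demand between different components is thus at most $2z^b$.

For each $v$, discard the pairs of cell $v$ that lie in different components of $R_v$. Each link bounds at most two sets $R_v$, so this loses at most $4Y/10$. At least $Y/2$ remains.

Classify nodes by the number of non-heavy links on their paths to the root. The tree has at most $Y$ nodes, so there are at most $\log(2Y)$ classes. The sets $R_v$ in one class are disjoint. Keep a class whose cells carry demand at least $Y/(2\log(2Y))$.

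[Items] Let $v$ be in this class. Let $H$ be a component of $R_v$ in which the pairs of cell $v$ have weight $u>0$. Put $w=\lceil\varphi u\rceil\le J$. Divide $[0,u)$ into consecutive intervals, one for each factor of the first team in $H$, in order of first visit. The length of an interval is the weight of these pairs at its factor. Locate the items of $A$ according to the points $0,u/w,\dots,(w-1)u/w$. Define $B$ in the same way for the second team.

If $w=1$, the requirement of Definition 9 is immediate. Otherwise $w/u\le2\varphi$. Consider a cut. Since (2) fails, one side $S$ contains volume at most $z^{\lambda(S)}/\varphi$ of cell $v$. The stops in $S$ form at most $\Delta\lambda(S)+1$ stretches. Each stretch holds at most one item of each list beyond its proportional share. So the number of items in $S$ is at most

$$2z^{\lambda(S)}+2(\Delta\lambda(S)+1)\le4z^{\lambda(S)}\le p^{\lambda(S)}.$$

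The empty set is also light, and we have a block. The block sizes sum to at least $\varphi Y/(2\log(2Y))$, as required. ∎

## V. ON ADDRESSES AND ROUTES

In the hard model, a configuration will select one item from each list of a block. The model must check that the two items correspond. We give each item an address whose digits are stored at different factors, and compare addresses along disjoint routes.

Fix an integer $L\ge1$, to be chosen in Section VI. Let $q$ be the largest power of two with $\Delta^{17L}q\le d$, and set $z=q/16$. Then

$$q=4p,\qquad z\ge d\,\Delta^{-22L}.\tag{3}$$

We assume $z\ge2\Delta$, which will be verified when $L$ is chosen, and take the blocks of Proposition 10.

### A. Where the digits are stored

Fix a block. For a list $X$ of items, repetitions allowed, let $X(S)$ count its entries located in $S$. The following notion of freeness is modeled on independence with respect to a tangle [20].

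**Definition 11:** A list $X$ is *free* if $X(S)\le\lambda(S)$ for every light $S$.

A *flow* from $X$ to a list $X'$ of equal length assigns to each variable at most one *arc*, which is an ordered pair of distinct factors containing that variable. At a factor, the *inputs* are the incoming arcs and the entries of $X$ located there. The *outputs* are the outgoing arcs and the entries of $X'$ located there. Every factor must have equally many inputs and outputs.

Sublists of free lists are free. A single item is free, since $F$ is not light.

**Lemma 12:**

1. There is a flow between any two free lists of equal length.
2. If $X$ is free of length $k$ and $2w>3p^k$, then appending an item preserves freeness for all but at most $p^k$ items.

*Proof:* For the first part, let the length be $k$ and give each variable unit capacity. A source-sink cut with the factors $S$ on its source side has capacity at least

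$$\lambda(S)+X(F\setminus S)+X'(S).$$

If $S$ is light, this is at least $k$ by freeness of $X$. Otherwise $F\setminus S$ is light, and we use freeness of $X'$. An integral maximum flow gives the result.

For the second part, call $S$ *tight* if it is light and $X(S)=\lambda(S)$. An item destroys freeness exactly when it lies in a tight set. A tight set has order at most $k$, so it holds at most $p^k$ items. It suffices to show that tight sets are closed under union.

Note that any set of order at most $k$ holding at most $2p^k$ items is light, because its complement holds more than $p^k$ items. Let $S,T$ be tight. Either $\lambda(S\cap T)>k$ or $S\cap T$ is light. In both cases $X(S\cap T)\le\lambda(S\cap T)$. Submodularity gives

$$\lambda(S\cup T)\le X(S\cup T)\le k.$$

Thus $S\cup T$ is light, and freeness makes it tight. ∎

For this block, define $m$ by $q^{m-1}\le w<q^m$, and put

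$$g=\lceil m/L\rceil,\qquad h=\lfloor m/g\rfloor,\qquad Q=q^g,\qquad G=q^{g-1}.$$

Then

$$1\le h\le L,\qquad G\le w^{1/L},\qquad q^{hg-1}\le w<GQ^h.\tag{4}$$

In each of $A$ and $B$, take the longest prefix whose length is a multiple of $q^{hg-1}$. It has more than $w/2$ items. For $a=1,\dots,h$, divide this prefix into consecutive *groups of level $a$*, each with $q^{ag-1}$ items.

A group of level $a$ has $g$ *terminals*, indexed $(a-1)g+1,\dots,ag$. Each terminal is placed at an item of the group. The terminals of an item $\alpha$ are the $hg$ terminals of the groups containing $\alpha$, listed by index.

**Lemma 13:** The terminals can be placed so that $n=\lceil w/3\rceil$ items of each list have free terminal lists.

*Proof:* Place them independently and uniformly in their groups. Fix a grouped item, and suppose that its first $k$ terminals are free, where $1\le k<hg$. The next terminal is drawn from at least $q^k=4^kp^k$ items. In particular $2w>3p^k$. By Lemma 12, it destroys freeness with probability at most $4^{-k}$. The whole list is therefore free with probability at least $2/3$. Take expectations for $A$ and $B$ separately. ∎

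Retain $n$ such items from each list. From now on, a *pair* $(\alpha,\beta)$ consists of retained items from the two lists of one block.

### B. Making routes unique

A *routing* of $(\alpha,\beta)$ consists of $L$ flows, called *layers*. For $j\le h$, layer $j$ runs from the first $jg$ terminals of $\alpha$ to the first $jg$ terminals of $\beta$. For $j>h$, it runs between empty lists. Different layers may use the same variable. Every pair has a routing by Lemma 12.

In each layer, a factor orders its inputs by listing terminals by index and then arcs in a fixed order of the variables. It orders its outputs likewise, and *joins* the $i$th input to the $i$th output. Following the joins gives a bijection between the two terminal lists of that layer.

Alternative routings could permute the digits of an address and create false matches. Labeling the routes would need a number of states that grows with the network. We use prices instead.

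**Lemma 14:** There are positive integer prices on the triples (layer, variable, arc), common to all blocks, and integer rewards $s_\alpha$ on retained items, all of magnitude $N^{O(1)}$, with the following properties. Define the *score* of a routing of $(\alpha,\beta)$ as $s_\alpha+s_\beta$ minus its total price.

1. Each pair has at most one routing of nonnegative score. Call the pair *alive* if it has one.
2. For each block there is a number $D$, with $1\le D<4n$, such that each item lies in fewer than $4D$ alive pairs, and at least $nD/(4\log(8n))$ pairs of the block are alive.

*Proof:* There are $N^{O(1)}$ triples and $N^{O(1)}$ pairs. By isolation and a union bound, some positive integer prices of size $N^{O(1)}$ give every pair a unique cheapest routing. Multiply all prices by $\lceil\log(16N)\rceil$, and let $\kappa(\alpha,\beta)$ be the resulting minimum price.

Fix a block. By scaling, there are positive $u_\alpha,v_\beta$ such that

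$$\Pi(\alpha,\beta)=u_\alpha v_\beta\,2^{-\kappa(\alpha,\beta)}$$

is doubly stochastic. Normalize so that $\max u_\alpha=1$. The row equations give $u_\alpha\ge2^{-\max\kappa}$, and the column equations then give $1/n\le v_\beta\le2^{2\max\kappa}$.

Entries of $\Pi$ below $1/(2n)$ have total mass less than $n/2$. The other entries fall into at most $\log(8n)$ ranges $[1/D,2/D)$, where $D<4n$ is a power of two. One range has mass at least $n/(2\log(8n))$. For this $D$, at least $nD/(4\log(8n))$ entries are at least $1/D$.

Set $s_\alpha=\lceil\log(Du_\alpha)\rceil$ and $s_\beta=\lceil\log v_\beta\rceil$. The score $\sigma$ of the cheapest routing satisfies

$$\log\big(D\Pi(\alpha,\beta)\big)\le\sigma<\log\big(D\Pi(\alpha,\beta)\big)+2.$$

Since $\sigma<\log(16N)$, every other routing has negative score. A pair with $\Pi\ge1/D$ is alive. An alive pair has $\Pi>1/(4D)$, so each row and column contains fewer than $4D$ of them. ∎

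The number $D$ measures the ambiguity that remains between items. It is known only after the routes have been priced. This is why a routing includes layers of several sizes.

### C. Comparing digits

For each block, choose $j\in\{1,\dots,h\}$ and a power of two $r\in[1,q]$ so that

$$\rho=Q^{j-1}r^g$$

is as large as possible subject to $\rho\le D$. The possible values run from $1$ to $Q^h$ in ratios of $2^g\le2G$. By (4),

$$\rho\le D\le4G\rho.\tag{5}$$

Give each terminal a *key* in $\{1,\dots,r\}\times\{1,\dots,q/r\}$. An alive pair *agrees* if its routing of nonnegative score has two properties. Terminals matched in layer $j$ have equal first components. Terminals matched in layer $j-1$ have equal second components. The latter condition is void when $j=1$.

**Lemma 15:** In each block, the keys can be chosen so that the bipartite graph of agreeing pairs has an induced matching of size $\Omega\big(w/(L^2G^2\ell)\big)$.

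*Proof:* Choose the keys independently and uniformly. An alive pair agrees with probability

$$r^{-jg}(q/r)^{-(j-1)g}=1/\rho.$$

By Lemma 14 and (5), the expected number of agreeing pairs is at least $n/(4\log(8n))$.

Condition on keys for the terminals of $\alpha$ and $\beta$ that make $(\alpha,\beta)$ agree. Consider another alive pair $(\alpha',\beta)$. The groups of $\alpha$ and $\alpha'$ differ exactly at levels $1,\dots,a$, for some $0\le a\le h$. The first $ag$ keys of $\alpha'$ remain independent and uniform.

If $a<j$, those terminals occur in both layers, so $(\alpha',\beta)$ agrees with probability at most $Q^{-a}$. There are at most $q^{(a+1)g-1}=GQ^a$ such items $\alpha'$ for each $a$. If $a\ge j$, the probability is $1/\rho$, and there are fewer than $4D$ such alive pairs in all.

The conditional expected number of other agreeing pairs at $\beta$ is therefore at most

$$LG+4D/\rho\le(L+16)G=:E.$$

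The same bound holds at $\alpha$.

Now keep each item independently with probability $s=1/(4E)$. Given that a pair agrees, it is kept and is an isolated edge of the kept graph with probability at least $s^2(1-2Es)=s^2/2$. These isolated edges form an induced matching. Its expected size is at least $n/(128E^2\log(8n))$. ∎

There are at most $L(1+\log q)=O(L\ell)$ choices of $(j,r)$. Keep only the blocks that use the choice contributing the most matched pairs. Let $G_*$ be the largest value of $G$ over the blocks. Proposition 10 and Lemma 15 give the following.

**Proposition 16:** There is a nonempty induced matching $M$ of agreeing pairs, drawn from blocks with a common $(j,r)$, such that

$$|M|=\Omega\!\left(\frac{J(z)}{\Delta^2L^3\ell^7G_*^2}\right).$$

## VI. ON THE ASSIGNMENT OF TABLES

Give each team a private subset of $M$. An item is *enabled* if its pair in $M$ belongs to its team's subset. Items outside $M$ are never enabled.

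We describe a locally tested *certificate*, in the manner of proof labeling schemes [14]. It consists of fields attached to factors and to variables. Each factor tests its own fields together with those of the variables in its scope. A certificate is *valid* if every test passes.

### A. Selecting a pair

Consider a tour with stops $1,\dots,T$. Let $\delta(t,t')\in\{0,\dots,L+1\}$ be symmetric, zero exactly when $t=t'$, and such that

$$\delta(t,t'')=\max\{\delta(t,t'),\delta(t',t'')\}\qquad(t\le t'\le t'').\tag{6}$$

A *pointer* gives each stop an integer mark $\mu_t$ with $|\mu_t|\le L+1$, held by the factor at that stop. If the step from $t$ to $t+1$ passes through a variable, that variable holds a copy of $\mu_t$, which the factor at $t$ checks. The following tests are then local:

- $\mu_1\le0$ and $\mu_T\ge0$.
- If $\mu_t\ge0$, then $\mu_{t+1}=\max\{\mu_t,\delta(t,t+1)\}$.
- If $\mu_t<0$, then $\mu_{t+1}\le0$ and $-\mu_t=\max\{-\mu_{t+1},\delta(t,t+1)\}$.

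They force exactly one zero mark, at some stop $t^*$. Their solutions are precisely

$$\mu_t=\operatorname{sign}(t-t^*)\,\delta(t,t^*).$$

As $t^*$ increases, each mark changes monotonically. Hence the tuple of at most $\Delta$ marks copied to one variable takes at most $\Delta(2L+3)$ values.

Call the first factor on the tour of a block its *leader*. One pointer runs on a tour of $F$, with $\delta=1$ for distinct stops. Its zero is required to lie at a leader. Since the regions are disjoint, this selects exactly one block.

Each block has two more pointers, one for $A$ and one for $B$. For each list, repeat the first visits of the tour so that every item has its own stop. The added steps use no variable. The *span* of a group is the interval of stops from its first item to its last. For distinct stops, let $\delta$ be the least level at which they lie in one span, or $L+1$ if there is none. Spans are disjoint within a level and nested across levels, so (6) holds.

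These two pointers may also be blank. Consecutive marks must be both blank or both nonblank, and the tests above apply to nonblank marks. The leader requires nonblank marks exactly when its block is selected. A zero mark must lie at the stop of an enabled item.

The pointers thus select enabled items $\alpha,\beta$ of one block. Moreover, a terminal of level $a$ placed at stop $t$ belongs to the selected item exactly when $\mu_t$ is nonblank and $|\mu_t|\le a$. Every factor can therefore identify the terminals of $\alpha$ and $\beta$ located at it.

### B. Checking the pair

Each variable also holds its arc, if any, in each of the $L$ layers, and one value in $\{1,\dots,r\}\times\{1,\dots,q/r\}$. Each factor tests that its inputs and outputs are equally many in every layer. It tests equality of first components across its joins in layer $j$, and of second components in layer $j-1$. Here a terminal supplies its key and an arc supplies the value of its variable.

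A factor contributes the reward of any selected item located at it, minus the prices of its outgoing arcs. These contributions sum to the score of the routing.

A valid certificate of nonnegative score selects an agreeing pair of enabled items. As $M$ is induced, this pair lies in $M$, and so in both private subsets. Conversely, a pair in both subsets gives such a certificate: copy the keys along its routes and use a constant on any closed cycle of joins. Thus *a valid certificate of nonnegative score exists exactly when the subsets meet*.

Only the selected block has nonblank pointers, and a variable meets at most $\Delta$ regions. Over all valid certificates for all subsets, the number of values taken by the fields of one variable is therefore at most

$$2\Delta\,[\Delta(2L+3)]^3\,\Delta^{2L}q\;\le\;\Delta^{16L}q\;<\;d.$$

Encode these values as nonzero states of the variable.

**Proposition 17:** Every protocol for either task has cost $\Omega(|M|)$.

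*Proof:* Define a preliminary table at each factor as follows.

- If the states in its scope encode fields, and some choice of its own fields passes its tests, the entry is twice the largest contribution of such a choice.
- If all states in its scope are 0, the entry is 0, except at one fixed factor, where it is $-1$.
- Every other entry is a penalty of magnitude $N^{O(1)}$, large enough that any configuration incurring it has total at most $-2$.

Each team can form its tables from its own subset. The all-zero configuration has total $-1$. By connectedness, any other configuration containing a zero incurs a penalty. If the subsets are disjoint, every other configuration has total at most $-2$. If they meet, some configuration without zeros has nonnegative total.

Multiply all entries by $\lceil|V|\log d\rceil+3$ to obtain the tables $\theta_f$. Their entries have magnitude at most $N^c$. Since there are $d^{|V|}$ configurations, $P(x_{v_0}=0)\ge8/9$ for disjoint subsets, and $P(x_{v_0}=0)\le1/8$ otherwise. Likewise, a most probable configuration has $x_{v_0}=0$ exactly when the subsets are disjoint.

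Two parties can simulate the two teams. Either task then decides disjointness, which costs $\Omega(|M|)$ bits. ∎

### C. The main result

It remains to choose $L$.

**Theorem 18:** There is an absolute constant $C$ with the following property. For any system of Definition 1 and either task of Definition 2, let $R$ be the least cost of a protocol. Then $R=O(J\log N)$, and:

1. If $\varepsilon=C\sqrt{\log\Delta/\log d}<1$, then $R\ge J^{1-\varepsilon}$.
2. If $J\le d^k$ and $d\ge\Delta^{Ck}$ for an integer $k\ge1$, then $R\ge J/\big(\Delta^{Ck^2}\log^CJ\big)$.

*Proof:* The upper bound is Proposition 4.

For the first lower bound, put $\eta=\sqrt{\log\Delta/\log d}$. We may assume $\eta<1/100$. Choose $L=\lceil1/\eta\rceil$. Then $\Delta^L\le d^{2\eta}$, and (3) gives $z\ge d^{1-44\eta}\ge\sqrt d\ge2\Delta$. By (1) and (4),

$$J(z)\ge J^{1-44\eta},\qquad G_*\le J^\eta.$$

Since $J\ge d$, we have both $J^\eta\ge\Delta^{1/\eta}$ and $J^\eta\ge2^{\sqrt\ell}$. Thus $\Delta$, $L$, $\ell$ and any absolute constant are each at most $J^{O(\eta)}$. Proposition 16 gives $|M|\ge J^{1-O(\eta)}$, and Proposition 17 completes the argument.

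For the second, choose $L=2k+1$. For large $C$, (3) gives $z\ge\sqrt d\ge2\Delta$. Every block has $w\le J\le q^{2k}$, so $g=1$ and $G_*=1$. By (1) and (3),

$$J(z)\ge J\,(z/d)^k\ge J\,\Delta^{-22Lk}.$$

Apply Propositions 16 and 17 again. ∎

The construction also counts parameters. Take a connected factor graph with a nonempty set $O$ of observed variables. Let $\psi$ be the polynomial map from its potential tables to the unnormalized marginal table on $O$. The *dimension* of the model is the generic rank of the Jacobian of $\psi$ (compare [9]). Form a system in which one agent owns the given factors and a second agent owns one new factor with scope $O$.

**Corollary 19:** If this system has $d$ states per variable, degree at most $\Delta$, and $\varepsilon<1$ as in Theorem 18, then the dimension lies between $J^{1-\varepsilon}$ and $J$.

*Proof:* In an optimal tree, take the maximal connected set of nodes hosted by the second agent that contains its factor. The messages entering this set have at most $J$ entries, and $\psi$ is a polynomial function of them. This gives the upper bound.

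For the lower bound, enable all items of $M$ and attach a parameter $t_\alpha$ to each. Define each potential by summing over the choices of the factor's own fields that pass its tests. Weight a choice by $2^{\Lambda\cdot\text{contribution}}$ times the parameters of the items it selects. States that encode no fields receive potential zero. The partition function is

$$\sum_{\alpha,\beta}t_\alpha t_\beta\,K_\Lambda(\alpha,\beta),$$

where $K_\Lambda(\alpha,\beta)$ sums $2^{\Lambda\cdot\text{score}}$ over the valid certificates selecting $\alpha,\beta$.

Index the rows and columns of $K_\Lambda$ by $M$. Its diagonal entries are at least 1, and its other entries tend to zero as $\Lambda\to\infty$. So it has rank $|M|$ for large $\Lambda$. The partition function is also the inner product of $\psi$ with the second agent's table. By the chain rule, its matrix $K_\Lambda$ of mixed derivatives factors through the Jacobian of $\psi$. The generic rank is therefore at least $|M|\ge J^{1-\varepsilon}$, with $M$ as in the first part of Theorem 18. ∎

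## VII. CONCLUSION

For fixed $\Delta$, the best hosted junction tree has the optimal worst-case communication exponent as $d$ grows, apart from the $O(\log N)$ bits used per entry. This holds uniformly over connected structures and their divisions among agents. In this regime, potentials as messages and a tree as the organization can be justified by their cost alone. Two freedoms beyond the hypertree of [24] are needed: an agent may host several nodes, and separators are determined by the cuts of the tree.

Earlier arguments for junction trees are of other kinds. Jensen and Jensen [12] argued that exact local methods contain a hidden triangulation, under restrictions on what such methods exchange. Chandrasekaran, Srebro and Harsha [5] and Marx [16] bound running time in terms of treewidth, under complexity assumptions. Distributed junction trees [18] and dynamic programming for distributed constraint optimization [19] supply algorithms. Theorem 18 gives an unconditional communication bound against which these and their approximate competitors can be measured.

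The closest communication bounds known to us are those of Langberg, Li, Mani Jayaraman and Rudra [15]. They treat arbitrary communication topologies, and their bounds are nearly tight for bounded arity and degeneracy. They measure a table by its nonzero entries, and their general lower bounds use a worst-case assignment of tables to players. Here the assignment is given, and the bound holds for each assignment.

Cui et al. [8] use disjoint paths to determine the rank of a tensor network between one input and one output when all dimensions are powers of one integer. Our problem has many sources sharing each cut. Abelson's method [1], recently extended in [4], bounds algebraic communication by a mixed Hessian rank, which must then be evaluated. Bernardi, De Lazzari and Gesmundo [3] give upper bounds on dimensions of tensor network varieties that are sharp in their supercritical range. Corollary 19 is less precise, but applies to any connected structure with any nonempty observed set, under its hypothesis on $d$ and $\Delta$. The collision count in Lemma 15 is in the spirit of random coding for relay networks [2].

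Several limitations remain. The constants are large and have not been optimized, and the theorem says nothing about binary variables or about degrees that are large relative to $d$. The hard tables have a wide numerical range, so restricted families of tables may permit cheaper approximation. We have neither charged for local computation nor given an efficient method of finding the best tree. Whether the loss $J^\varepsilon$ can be made polylogarithmic for every fixed $d$ and $\Delta$ is left open.
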